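# Characterizing the Bias of SVGD beyond the Proportional Limit: A Quadratic Threshold in the Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein variational gradient descent (SVGD) underestimates the variance of a $d$-dimensional Gaussian when it has $n<d$ particles, and experiments have suggested that the bias disappears as $n/d$ grows. We show that the threshold for its disappearance at all stable fixed points is instead $n=d^2$, up to logarithmic factors. Throughout the range $d\ll n\le d^2/\log^{10}d$, we construct exponentially attracting fixed points that *overestimate* the variance by an explicit constant factor. Conversely, when $n\gg d^2$, every stable fixed point whose particles have norm $O(\sqrt d)$ has asymptotically correct variance. It follows from the construction that, for large $n/d$, the equilibrium variance in the proportional limit is not a function of $n/d$.

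## 1. Introduction

SVGD (Liu and Wang, 2016) approximates a distribution by deterministically moving $n$ interacting particles. In high dimensions their variance can be badly wrong (Zhuo et al., 2018). For the unit Gaussian target and the Gaussian RBF kernel, Ba et al. (2019, Proposition 2) derived the equilibrium variance $\gamma/(e-1)$ when $n/d\to\gamma<1$, and Ba et al. (2022) developed this analysis further. Both works *assume* that the converged particles have almost equal norms and are almost orthogonal. For $\gamma>1$, Ba et al. (2019) observed numerically that the variance rises towards 1 from below. This leaves open how many particles guarantee the right variance at a stable fixed point.

We answer this question up to logarithmic factors: the number is $d^2$. The deciding issue is the assumed concentration of norms. Above the threshold, stability forces the norms to concentrate. Below it, the particles can settle on two different spheres, and the resulting bias persists although $n/d\to\infty$. Most of the work lies in proving that these configurations attract all nearby trajectories. The Jacobian is not symmetric, and we control its whole spectrum using a construction from finite geometry.

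## 2. Connecting Fixed Points and Particle Norms

Let the target be $\mathcal N(0,I_d)$. The dimension-averaged variance of the particles is $v=(nd)^{-1}\sum_i|x_i-\bar x|^2$. The SVGD update direction is

$$
\Delta(x_i)=\frac1n\sum_{j=1}^n e^{-|x_i-x_j|^2/2\sigma^2}\Big[\underbrace{-x_j}_{\text{driving force}}+\underbrace{\sigma^{-2}(x_i-x_j)}_{\text{repulsive force}}\Big],\qquad \sigma^2=dv. \tag{1}
$$

This is the bandwidth in Eq. (11) of Ba et al. (2019). It is recomputed from the current particles, and our Jacobians include this dependence. We always assume $v>0$.

**Definition 1.** *A fixed point is* stable *if the Jacobian of (1) has no eigenvalue with positive real part. It is* attracting *if the particles span $\mathbb R^d$ and, modulo infinitesimal rotations, every eigenvalue has negative real part.*

Near an attracting fixed point, rotations act freely and commute with (1), so the fixed point is a sink on the quotient manifold. Hence every nearby configuration converges exponentially to a rotated copy of it. This holds in continuous time and for sufficiently small step sizes.

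To expose the role of the norms, put

$$
y_i=x_i/\sigma,\quad r_i=|y_i|^2,\quad w_i=e^{-r_i/2},\quad t_{ij}=\langle y_i,y_j\rangle,\quad \varepsilon=(1+\sigma^2)^{-1}.
$$

Then

$$
\Delta(x_i)=-\frac{\sigma+\sigma^{-1}}{n}\,w_i\Psi_i,\qquad \Psi_i=\sum_j w_je^{t_{ij}}(y_j-\varepsilon y_i). \tag{2}
$$

We write $\rho_j(t)=\sum_{l\ge j}t^l/l!$ and $\psi(r)=re^{-r/2}$.

## 3. Understanding the Bias beyond the Proportional Limit

The first two paragraphs describe the mechanism informally. The proofs are in Appendices B and C.

**Bias from Unequal Norms.** Replacing $e^t$ by $1+t$ in (2) suggests that, for $n\gg d$, SVGD matches the *weighted* second moment: $\sum_i w_i|x_i|^2\approx d\sum_iw_i$. Distant particles have small weights, so unequal norms make the unweighted variance too large. We obtain unequal norms by placing blocks of particles in orthogonal subspaces, with $r_i\approx1+\eta$ in some blocks and $r_i\approx1-\eta$ in the others.

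**Stability from Missing Triangles.** Suppose that the third moments of each block nearly vanish. A particle of block $a$ that moves into the subspace of block $b$ then feels a restoring force proportional to $w_a\rho_2(r_a)-w_b\rho_3(r_b)$, which remains positive for moderately different radii. Our blocks consist of the characters of an abelian group $G$, restricted to a subset $H$. Their third moments count solutions of $h+h'+h''=0$ in $H$. We therefore need few such solutions, while all other counts look random. To approach $n=d^2$, we also need $|H|$ close to $\sqrt{|G|}$.

Let $R_j(\chi)$ be the number of ordered $j$-tuples in $H$ with sum $\chi$.

**Proposition 2.** *Let $s\to\infty$ through primes, and let $k\ge1$ satisfy $2^k\log s=o(s)$. There are an abelian group $G$ of order $N=s^{2^{k+3}-4}$ and a set $H=-H\subset G\setminus\{0\}$ of size $m=(1+o(1))s\sqrt N$ with the following properties, uniformly in $\chi,\xi,j$.*

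- *(P1) $R_2(\chi)=s-2$ for $\chi\in H$, and $R_2(\chi)=(1+o(1))s^2$ for $\chi\notin H\cup\{0\}$.*
- *(P2) $R_j(\chi)=(1+o(1))m^j/N$ for $j\ge3$, except that $R_3(0)=(s-2)m$.*
- *(P3) For $\xi\ne0$, the matrix $\mathbf 1[\xi-h-h'\in H]$, indexed by $V_\xi=\{h\in H:\xi-h\notin H\cup\{0\}\}$, has smallest eigenvalue at least $-o(s^2)$.*

**Locating the Threshold.** Our main result shows that this mechanism works almost up to $n=d^2$, and that norms concentrate beyond that point.

**Theorem 3.** *Consider SVGD (1) as $d\to\infty$.*

*(i) Suppose $n/d\to\infty$ and $n\le d^2/\log^{10}d$. For every $\eta\in[0,1/4]$ there are $n'\sim n$, $d'\sim d$ and attracting fixed points with $n'$ particles in $\mathbb R^{d'}$ such that*

$$
v\to v_\eta:=\frac1{1-\eta\tanh(\eta/2)}.
$$

*Every particle satisfies $|x_i|^2/d=(1\pm\eta)v_\eta+o(1)$, with each sign taken by asymptotically half of them. Moreover, $\max_{i\ne j}|\langle x_i,x_j\rangle|=o(d)$.*

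*(ii) Suppose $n/d^2\to\infty$, and take any sequence of stable fixed points. If $\max_i|x_i|^2=O(d)$, then $v\to1$. If instead $n\le d^{O(1)}$, with no assumption on the particles, then all but $o(n)$ of them satisfy $|x_i|^2/d=1+o(1)$, and the variance of these tends to 1.*

Since $v_{1/4}>1.032$, every value in $[1,1.032]$ occurs as a limiting variance in (i). Those fixed points obey the norm bound in (ii), so the exponent 2 is sharp. They also show that weak correlation alone does not determine the variance.

**Corollary 4.** *For every sufficiently large fixed $\gamma$, there is a sequence of attracting fixed points with $d\to\infty$, $n/d\to\gamma$ and $v>1.03$. There is another such sequence with $1.01<v<1.02$.*

Thus no extension of the formula $\gamma/(e-1)$ describes all attracting fixed points for large $\gamma$.

These results concern fixed points. Part (i) gives an open set of initializations with a biased limit, but does not say that a typical initialization belongs to it. Part (ii) does not assert that SVGD converges, and without the norm bound it does not exclude a contribution to $v$ from $o(n)$ outliers. We do not treat MMD-descent.

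## Appendix A. Additional Information

### A.1. Background

We use five standard facts.

**(F1) Orthogonality graphs.** Give $\mathbb F_q^{j+1}$ a nondegenerate symmetric bilinear form, where $j\ge2$. The orthogonality matrix of the projective points, loops included, has smallest eigenvalue at least $-q^{(j-1)/2}$. Indeed, it has constant row sums, and its square is $q^{j-1}I$ plus a multiple of the all-ones matrix.

**(F2) Elliptic quadrics** (see Calderbank and Kantor, 1986). The set $S$ of nonzero zeros of an elliptic quadratic form $Q$ on $\mathbb F_s^4$ has size $(s^2+1)(s-1)$. An element of $S$ has $s-2$ ordered representations as a sum of two elements of $S$. Every other nonzero vector has $s^2-s$.

**(F3) Orientations.** If a graph of maximum degree $D$ has an orientation with out-degrees at most $c$, its adjacency matrix has norm at most $2\sqrt{cD}$, by Schur's test.

**(F4) Matrix Bernstein inequality** (Tropp, 2012). Let $X_\ell$ be independent centered symmetric matrices of order at most $N$, with $\|X_\ell\|\le1$ and $\|\sum\mathbb EX_\ell^2\|\le V$. Then $\Pr(\|\sum X_\ell\|\ge t)\le2Ne^{-t^2/(2V+2t/3)}$.

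**(F5) Primes** (Baker et al., 2001). For large $x$, the interval $[x-x^{0.525},x]$ contains a prime.

### A.2. Related Works

**Guarantees for SVGD.** The closest results are those of Ba et al. (2019, 2022). Liu and Wang (2018) interpret fixed points through moment matching, and Liu et al. (2023) analyze bilinear kernels. Banerjee et al. (2025) bound the time-averaged squared kernel Stein discrepancy by $O(1/n)$, and Liu et al. (2026) weaken the assumptions in discrete time. Our inequality (12) is a fixed-point counterpart of the divergence identity of Banerjee et al., extended to the adaptive bandwidth. The main new ingredient is the construction in Theorem 3(i), for which we know of no precedent.

**Frames and finite geometry.** Restricting characters to a subset is the usual construction of harmonic frames (e.g., Xia et al., 2005). Our use of small third moments is motivated by the energy-minimizing designs of Cohn and Kumar (2007). Inductive and quadratic constructions of small complete caps appear in Davydov et al. (2009) and Cossidente et al. (2021), and Eberhard et al. (2025) use parabolas to build triangle-free Cayley graphs. Removing triangles by an independent random choice on each line follows an idea in Conlon (2016). The additional property needed here is the spectral bound (P3).

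## Appendix B. Proof of Proposition 2

### B.1. A Union of Parabolas

Put $q=s^4$. A *line* means a one-dimensional $\mathbb F_q$-subspace with its origin removed. Let $G_0=\mathbb F_q$, and say that its nonzero elements have level 0.

Given $G_{j-1}$, of odd dimension $2^j-1$ over $\mathbb F_q$, identify it with the field $F$ of the same order. Set $G_j=\mathbb F_q\times F\times F$, containing $G_{j-1}$ as the last factor. The vectors of *level $j$* are $\lambda(1,x,x^2)$ with $\lambda\in\mathbb F_q^*$ and $x\in F$. Let $G=G_k$, and let $\mathcal C$ consist of the vectors of levels $0,\dots,k$. On $G_j$ define $\det\chi=\chi_0\chi_2-\chi_1^2$. It vanishes on $G_{j-1}$ and on level $j$, and

$$
\det\big(\lambda(1,x,x^2)+\lambda'(1,x',x'^2)\big)=\lambda\lambda'(x-x')^2. \tag{3}
$$

**Lemma 5.** *A sum of vectors from two different lines of $\mathcal C$ lies outside $\mathcal C\cup\{0\}$. Every $\chi\notin\mathcal C\cup\{0\}$ has $q+O(1)$ ordered representations as such a sum. Distinct unordered representations use disjoint pairs of lines, and at most one has summands of different levels.*

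**Proof.** If vectors from three different lines sum to zero, their highest level occurs at least twice, which contradicts (3). This proves the first claim. Subtracting two representations that share a line now proves disjointness.

Let $\chi\in G_j\setminus G_{j-1}$ lie outside $\mathcal C$, so that $\det\chi\ne0$. By (3), the highest level in any representation is $j$. If the levels differ, the summand of level $j$ is determined by $(\chi_0,\chi_1)$.

Suppose both levels are $j$. If $\chi_0=0$, each $\lambda\ne0$ gives exactly one representation. Otherwise a representation is determined by $\lambda\notin\{0,\chi_0\}$ and a solution $x-x'$ of $\lambda(\chi_0-\lambda)(x-x')^2=\det\chi$. Since $[F:\mathbb F_q]$ is odd, the quadratic character of $F$ restricts to that of $\mathbb F_q$. Its sum over the values $\lambda(\chi_0-\lambda)$ is $\pm1$, so there are $q-2\pm1$ representations. ∎

### B.2. The Spectrum of Triples

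For $\xi\in G$, join $h,h'\in\mathcal C$ if $h$, $h'$ and $\xi-h-h'$ lie on three different lines of $\mathcal C$. Let $B_\xi$ be the adjacency matrix. By Lemma 5, all degrees are at most $q+O(1)$.

**Lemma 6.** *$\lambda_{\min}(B_\xi)\ge-C\sqrt q$ for an absolute constant $C$.*

**Proof.** First consider triples whose levels are not all equal. Say that a member *owns* the triple if the other two have different levels. Each such triple has at least two owners, and by Lemma 5 each vector owns at most one triple. Orient each of these edges away from an owner. By (F3), they contribute norm $O(\sqrt q)$.

The remaining edges form vertex-disjoint graphs, one for each level $j\ge1$. Fix a nontrivial component $\Gamma$ and a triple $\lambda_i(1,x_i,x_i^2)$, $i=1,2,3$, in it. We will cover $\Gamma$ by a graph close to an orthogonality graph.

Give $\mathbb F_q^3$ the form $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, extended bilinearly to $F^3$. Write $\mathbf 1=(1,1,1)$ and $\mathbf x=(x_1,x_2,x_3)$. For a projective point $z$ over $\mathbb F_q$ with $\langle z,z\rangle\ne0$ and $\langle z,\mathbf 1\rangle\ne0$, put

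$$
x(z)=\frac{\langle z,\mathbf x\rangle}{\langle z,\mathbf 1\rangle},\qquad h(z)=\frac{\langle z,\mathbf 1\rangle^2}{\langle z,z\rangle}\,\big(1,x(z),x(z)^2\big).
$$

By Parseval's identity, the entries of $\xi-h(z)$ form the Gram matrix of the projections $\mathbf 1',\mathbf x'$ of $\mathbf 1,\mathbf x$ onto $z^\perp$. Call $z$ *good* if also $\det(\xi-h(z))\ne0$. Then $\mathbf 1',\mathbf x'$ are a basis of $z^\perp\otimes F$.

For good $z$, consider the orthogonal frames $(z',z'')$ of $z^\perp$ with $\langle z',\mathbf 1\rangle\langle z'',\mathbf 1\rangle\ne0$. We claim that $h$ maps them bijectively to the ordered representations of $\xi-h(z)$ by two vectors of level $j$. Parseval's identity shows that each frame gives a representation. The map is injective because $z'$ is orthogonal to the nonzero vector $\mathbf x'-x(z')\mathbf 1'$.

For surjectivity, take a representation with parameters $(\lambda',x')$ and $(\lambda'',x'')$. In the plane with form $\operatorname{diag}(\lambda',\lambda'')$, the vectors $(1,1)$ and $(x',x'')$ have the same Gram matrix as $\mathbf 1',\mathbf x'$. Hence an $F$-isometry matches these two bases. Since $[F:\mathbb F_q]$ is odd, the two planes have the same discriminant modulo squares of $\mathbb F_q$, and are isometric over $\mathbb F_q$. By Witt's theorem, some $\mathbb F_q$-isometry sends $(1,1)$ to $\mathbf 1'$. The two isometries differ by one that fixes $\mathbf 1'$. This is either the identity or the reflection fixing $\mathbf 1'$, and both are defined over $\mathbb F_q$. So the $F$-isometry is defined over $\mathbb F_q$, and it carries the coordinate frame to the required frame.

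Let $\widetilde\Gamma$ join two good points when they extend to an orthogonal frame of good points. By the claim and (3), $h$ maps the neighbors of $z$ bijectively onto those of $h(z)$. Its image contains the initial triple, and hence all of $\Gamma$. Every eigenvector of $\Gamma$ therefore pulls back to an eigenvector of $\widetilde\Gamma$ with the same eigenvalue.

Finally, orthogonal good points $z,z'$ with completion $z''$ are adjacent unless $\langle z'',\mathbf 1\rangle=0$ or $x(z')=x(z)$. Each condition excludes at most one $z'$ for given $z$. By (F1) and interlacing, $\lambda_{\min}(\widetilde\Gamma)\ge-\sqrt q-2$. ∎

### B.3. Thinning the Lines

Identify $\mathbb F_q$ with $\mathbb F_s^4$, and take $S$ from (F2). Independently on each line of $\mathcal C$, choose a uniform vector $g$ and include $Sg$ in $H$. Each vector is included with probability $1/(s+1)$. There are $\sum_{j\le k}q^{2^j-1}$ lines, which gives the stated size $m$. Note that $\log N=o(s)$.

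**Proof of (P1) and (P2).** For $\chi\in\mathcal C$, all representations lie on the line of $\chi$, and (F2) applies. For other nonzero $\chi$, Lemma 5 shows that $R_2(\chi)/2$ is binomial with parameters $q/2+O(1)$ and $(s+1)^{-2}$. Chernoff's inequality and a union bound give (P1) with probability $1-o(1)$.

Now use $R_{j+1}(\chi)=\sum_{h\in H}R_j(\chi-h)$. For $j=2$ and $\chi\ne0$, only $O(s^2)$ terms have $\chi-h\in H$, and at most one term equals $R_2(0)=m$. Thus $R_3(\chi)=(1+o(1))ms^2$. The recursion then gives (P2) for $R_4$ everywhere, and preserves the relative error afterwards.

**Proof of (P3).** Split the matrix according to the number of lines used by $h$, $h'$ and $h''=\xi-h-h'$.

*Three lines.* This part is a principal submatrix of $\sum_\ell M_\ell$, where $M_\ell$ keeps the entries of $B_\xi$ with $h''\in H\cap\ell$. The $M_\ell$ are independent, and each is the matrix of a matching by Lemma 5. Their sum has mean $B_\xi/(s+1)$, and $\|\sum\mathbb EM_\ell^2\|=O(s^3)$. By (F4), with probability $1-o(1)$ the deviation is $O(\sqrt{s^3\log N})=o(s^2)$ for all $\xi$. By Lemma 6, the mean has smallest eigenvalue at least $-O(s)$.

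*Two lines.* If the two vectors on a common line cancel, the third is $\xi\notin V_\xi$, and these entries form a matching. Otherwise $\xi=g+g'$, where $g$ is their sum and $g'$ is the third vector. The entries then lie in a matching, possibly with a loop, on the line of $g$, and a star from $g'$ to that line. Each line occurs in at most one representation of $\xi$. By (F3), the total norm is $O(\sqrt{|S|})=o(s^2)$.

*One line.* Identify the line of $\xi$ with $\mathbb F_q^*$ so that $H$ meets it in $S$. Let $\beta(x,y)=Q(x+y)-Q(x)-Q(y)$. For $h,h'\in V_\xi$ on this line, $h''\ne0$, and

$$
h''\in S\iff\beta(\xi-h,\xi-h')=Q(\xi).
$$

If $Q(\xi)\ne0$, this is orthogonality of the distinct projective points $(\xi-h,1)$ for the form $\beta\oplus(-Q(\xi))$. If $Q(\xi)=0$, it is orthogonality of the projective points $\xi-h$. These are also distinct: $\xi-h'=c(\xi-h)$ gives $0=Q(h')=c(1-c)\beta(\xi,h)$, while $\beta(\xi,h)=-Q(\xi-h)\ne0$. In both cases (F1) gives the lower bound $-s^{3/2}$. ∎

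## Appendix C. Proof of Theorem 3 and Corollary 4

In C.1 and C.2, $\gamma=n/d$ is the prescribed ratio. Error terms refer to $\gamma\to\infty$ and are uniform in the number of blocks.

### C.1. Constructing the Fixed Point and Computing Its Variance

**Parameters.** Put $D_k=2^{k+2}-3$, and take the largest $k$ with $5^{kD_k}\le\gamma$. Then $5^k\le\gamma^{1/D_k}=O(25^k)$. Since $5^{0.475}>2$, (F5) provides primes $s_\pm$ with

$$
s_\pm^{D_k}\sim\gamma\,\frac{\psi(1+\eta)+\psi(1-\eta)}{2\psi(1\pm\eta)}.
$$

We have $s_+\sim s_-$, and write $s$ for either. Proposition 2 gives two types of blocks, with $\gamma_\pm:=N_\pm/m_\pm\sim s_\pm^{D_k}$. For both types,

$$
m\asymp\gamma s^2,\qquad N\asymp\gamma^2s^2,\qquad s^2=O(625^k)=o(\log^{10}\gamma). \tag{4}
$$

Take blocks $a$ of these types, and put $n'=\sum N_a$, $d'=\sum m_a$ and $\pi_a=N_a/n'$. We require each type to have total share $1/2+o(1)$. Under the hypothesis of (i), (4) gives $N_\pm=o(n)$. Taking $\lfloor n/2N_\pm\rfloor$ blocks of each type then gives $n'\sim n$ and $d'\sim d$. We now drop the primes from $n',d'$.

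**Particles.** Identify $\mathbb R^d$ with the orthogonal sum of the spaces $\{z\in\mathbb C^{H_a}:z_{-h}=\overline{z_h}\}$. Let $\mu_a$ be a positive even measure on $H_a$, of mass $r_a$. For each character $u$ of $G_a$, place a particle in the $a$-th space at

$$
y(u)_h=\sqrt{\mu_a(h)}\,u(h).
$$

Each block has mean zero and squared radius $r_a$. Put $w_a=e^{-r_a/2}$ and $E_a=N_a\sum_{j\ge0}\mu_a^{*j}/j!$. Orthogonality of characters gives

$$
\sum_{u'}e^{\langle y(u),y(u')\rangle}u'(\chi)=E_a(\chi)u(\chi). \tag{5}
$$

Consequently $\Psi(u)_h=(w_aE_a(h)-\varepsilon Z_a)\,y(u)_h$, and the other coordinates of $\Psi(u)$ vanish. Here

$$
W=\sum_bw_bN_b,\qquad Z_a=W+w_a(E_a(0)-N_a).
$$

Whenever $r_a\asymp1$ and $\mu_a(h)=(1+o(1))r_a/m_a$, (P1) and (P2) give

$$
E_a(\chi)=\begin{cases}\rho_2(r_a)+o(1),&\chi\notin H_a\cup\{0\},\\ N_a\mu_a(\chi)+\rho_3(r_a)+o(1),&\chi\in H_a,\\ N_a+(1+o(1))\gamma_ar_a^2/2,&\chi=0.\end{cases} \tag{6}
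$$

**An exact solution.** Given even functions $\zeta_a:H_a\to[-1,1]$ with averages $\bar\zeta_a$, define $\lambda$, $r_a$ and $\mu_a$ by

$$
\gamma_a\psi(r_a)=\lambda-\bar\zeta_a,\qquad\sum_a\pi_ar_a=1,\qquad w_aN_a\mu_a(h)=\lambda-\zeta_a(h).
$$

We have $\psi'>0$ on $[1/2,3/2]$ and $\gamma_+\psi(1+\eta)\sim\gamma_-\psi(1-\eta)$. By monotonicity in $\lambda$, there is a unique solution with all $r_a\in[1/2,3/2]$, and it is continuous in $\zeta$. It satisfies $r_a=1\pm\eta+o(1)$ and $\lambda\asymp\gamma$. The measure $\mu_a$ has mass $r_a$, and (6) applies. Define

$$
\zeta'_a(h)=w_a\big(E_a(h)-N_a\mu_a(h)\big)-\lambda(Z_a/W-1).
$$

The last term is $O(\gamma^2/n)=o(1)$, so $\zeta_a'(h)=w_a\rho_3(r_a)+o(1)\in[-1,1]$. Brouwer's theorem gives a solution of $\zeta'=\zeta$. With $\varepsilon=\lambda/W$, it satisfies

$$
w_aE_a(h)=\varepsilon Z_a=\lambda+o(1),\qquad w_aN_a\mu_a(h)=\lambda-w_a\rho_3(r_a)+o(1)\qquad(h\in H_a). \tag{7}
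$$

Thus $\Psi=0$. Set $\sigma^2=1/\varepsilon-1$ and $x=\sigma y$. Since $\sum\pi_ar_a=1$, we have $\sigma^2=dv$, so this is a fixed point of (1).

**The variance.** Since $\lambda d\sim\sum_am_a\gamma_a\psi(r_a)=\sum_aN_aw_ar_a$,

$$
v\sim\frac W{\lambda d}\to\frac{e^{\eta/2}+e^{-\eta/2}}{(1-\eta)e^{\eta/2}+(1+\eta)e^{-\eta/2}}=v_\eta.
$$

Also $|x_i|^2/d=vr_i$. By (P2), $\sum_{u'}\langle y(u),y(u')\rangle^4=N_a\mu_a^{*4}(0)=r_a^4+o(1)$. The term $u'=u$ contributes $r_a^4$, so $t_{ij}=o(1)$ uniformly for $i\ne j$.

### C.2. Proving That the Fixed Point Is Attracting

Let $L\delta$ be the derivative of $\Psi$ when $x$ moves in the direction $\sigma\delta$. By (2), the Jacobian is a negative multiple of $\mathcal L=\operatorname{diag}(w_i)L$. If $\sigma$ is unchanged to first order, then

$$
(L\delta)_i=\sum_jw_je^{t_{ij}}\Big[\delta_j-\varepsilon\delta_i+\big(\langle\delta_i,y_j\rangle+\langle y_i-y_j,\delta_j\rangle\big)(y_j-\varepsilon y_i)\Big]. \tag{8}
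$$

We complexify, extending the inner product bilinearly as $\sum_hz_hz'_{-h}$. Each character of $G_a$ gives a rotation of the $a$-th space that permutes block $a$. Hence $\mathcal L$ preserves the Fourier sectors of this symmetry. The perturbation that moves particle $u$ of block $a$ by $u(\chi)\mathbf e_h$, with $\chi\in G_a$ and $h\in H_b$, has *label* $h-\chi\in\bigoplus_cG_c$. These perturbations form a basis, and those with a common label span a sector. The derivative of $\sigma$ is invariant under the symmetry, so (8) applies whenever the label is nonzero.

Infinitesimal rotations lie in the kernel of $\mathcal L$. In each sector we show that, modulo rotations, all eigenvalues have positive real part. It suffices to find an inner product in which $\langle z,\mathcal Lz\rangle>0$ on the orthogonal complement of the rotations. All matrices below are real, so we may take $z$ real.

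**Case 1: the label has two nonzero components.** Let $a\ne b$ and $\chi\ne0$. By (5), (7) and (8), the diagonal entry of $L$ at $u(\chi)\mathbf e_h$ is

$$
w_aE_a(\chi)-\varepsilon Z_a+w_bN_b\mu_b(h)=w_aE_a(\chi)-w_b\rho_3(r_b)+o(1).
$$

If $\chi\notin H_a$, the sector is one-dimensional. The functions $e^{-r/2}\rho_j(r)$ are increasing, so the entry is at least

$$
e^{-3/8}\rho_2(3/4)-e^{-5/8}\rho_3(5/4)-o(1)\ge0.252-0.246-o(1)>0.
$$

If $\chi\in H_a$, the sector is two-dimensional and contains one rotation. Both diagonal entries are $\lambda+O(1)$, so the other eigenvalue of $\mathcal L$, which equals its trace, is positive.

**Case 2: the label is $\xi\in G_a\setminus\{0\}$.** Drop the index $a$ except in $\gamma_a$, and write $\mu_h=\mu(h)$. Let $E_*$ be the common value of $E$ on $H$. Perturb block $a$ by $\delta(u)_h=\sqrt{\mu_h}f_hu(h-\xi)$, and put

$$
|f|^2=r^{-1}\sum_h\mu_hf_h^2,\qquad\bar f=r^{-1}\sum_h\mu_hf_h.
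$$

By (5) and (8),

$$
\begin{aligned}w^{-1}(Lf)_h={}&[E(\xi-h)-E_*]f_h+\sum_{l\in H}\mu_lf_l\big[E(h-l)+E(\xi-h-l)-E(\xi-h)\big]\\&-\varepsilon\sum_{l\in H}\mu_lf_l\big[E_*+E(\xi-l)-E(\xi)\big].\end{aligned} \tag{9}
$$

If $\xi\notin H$, this describes the whole sector. If $\xi\in H$, set $f_\xi=0$ for now. The other coordinates are treated in Case 3.

Let $U=\{h\in H:\xi-h\in H\}$ and $V=V_\xi$. The rotations are the $f$ supported on $U$ with $\mu_hf_h=-\mu_{\xi-h}f_{\xi-h}$. Their orthogonal complement is given by $f_h=f_{\xi-h}$ on $U$. For such $f$ we estimate the contributions to $w^{-1}\langle f,Lf\rangle$, using (4), (6) and Schur's test.

1. The first term of (9), together with $\mu_hE(0)$ from $l=h$, is multiplication by $E(\xi-h)-\rho_3(r)+o(1)$. This is $r^2/2+o(1)$ on $V$ and $(1+o(1))\gamma_ar$ on $U$.
2. The terms $E(h-l)$ with $l\ne h$ give $r\rho_2(r)\bar f^2+o(1)|f|^2$. Indeed, each row has only $s-2$ entries with $h-l\in H$, each of size $O(s^{-2})$.
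3. Among the terms $E(\xi-h-l)$, those with $l=\xi-h$ give $(1+o(1))\gamma_ar|f_U|^2$. Those with $\xi-h-l\in H$ have entries $\mu_lE_*=O(s^{-2})$, with $O(s^2)$ in each row. By (P3), they give at least $-o(1)|f|^2-O(|f_U||f|)$. The rest give $r\rho_2(r)\bar f^2+o(1)|f|^2$.
4. The terms $-E(\xi-h)$ with $h\in V$ give $-r\rho_2(r)\bar f^2+o(1)|f|^2$. Since $|U|/m\le(1+o(1))/\gamma_a$, those with $h\in U$ give, in absolute value, at most
$$(1+o(1))\sqrt{\gamma_a}\,r^2|\bar f||f_U|\le(1+o(1))\big(\gamma_ar|f_U|^2+r^3\bar f^2/4\big).$$
5. The second line of (9) has norm $O(\varepsilon\gamma)=o(1)$.

Add these estimates and use $r\rho_2(r)\ge r^3/2$. The remaining multiple of $\gamma_a|f_U|^2$ absorbs $O(|f_U||f|)$, and we obtain

$$
\langle f,Lf\rangle\ge w\big(r^2/2-o(1)\big)|f|^2. \tag{10}
$$

**Case 3: translations, when $\xi\in H_a$.** This sector also contains the translation of each block $b$ by $\sqrt{\mu_\xi}\,\tau_b\mathbf e_\xi$, where $\tau_a=f_\xi$. Write $z=(f,\tau)$, with $f$ now indexed by $H\setminus\{\xi\}$. The squared Euclidean norm of the perturbation is proportional to $|f|^2+\|\tau\|^2$, where

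$$
\|\tau\|^2=\frac{\mu_\xi}{Nr}\sum_bN_b\tau_b^2\asymp\frac1m\sum_b\tau_b^2.
$$

Put $\bar\tau=W^{-1}\sum_bw_bN_b\tau_b$. By (8) and (9), the translations add to each row $h\ne\xi$ of $Lz$ the quantity

$$
\mu_\xi\big[wE_*\tau_a-\lambda\bar\tau-\varepsilon w(E(0)-N)\tau_a\big]=O(\sqrt\gamma/s)\|\tau\|.
$$

Let $T=W\bar\tau-wN(\mu_\xi\tau_a+\sum_{l\ne\xi}\mu_lf_l)$. For $b\ne a$, the row of $\tau_b$ is

$$
T+\big[w_b(E_b(0)-N_b)-\varepsilon Z_b+wN\mu_\xi\big]\tau_b=T+(1+o(1))\tfrac{\lambda r_b}2\tau_b.
$$

The row of $\tau_a$ is $w$ times the right side of (9) at $h=\xi$, plus $(1-\varepsilon\mu_\xi)\sum_{b\ne a}w_bN_b\tau_b$. It equals

$$
T+(1+o(1))\tfrac{\lambda r}2\tau_a+O\big(\gamma|f|+s^{-2}|\bar\tau|\big).
$$

The last error has $\|\cdot\|$-norm $O(\sqrt\gamma/s)|f|+o(1)\|\tau\|$.

Let $\mathcal B$ be $\mathcal L$ with the terms $T$ removed, and put $\mathcal N(z)^2=|f|^2+\gamma\|\tau\|^2$. Both couplings between $f$ and $\tau$ in $\mathcal B$ are $o(\sqrt\gamma)$. With (10), this gives $\langle z,\mathcal Bz\rangle\ge c\,\mathcal N(z)^2$ for $z$ orthogonal to the rotations.

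Let $\hat w$ be the unit translation vector proportional to $(w_b)_b$, and decompose $z=z_\perp+p\hat w$ orthogonally. Since $\|(w_b)_b\|\asymp\sqrt{n/(Nm)}$,

$$
\mathcal Lz=\mathcal Bz+\Big(p\sum_bN_bw_b^2+O(\sqrt{n\gamma})\,(|f|+\|\tau\|)\Big)\hat w.
$$

The rows above also give $|\langle z_\perp,\mathcal B\hat w\rangle|\le C\sqrt\gamma\,\mathcal N(z_\perp)$ and $|\langle\hat w,\mathcal Bz\rangle|\le C\gamma(|f|+\|\tau\|)$. Now give the coordinate $p$ the weight $n^{-1/2}$ in the inner product. Then

$$
\langle z_\perp+n^{-1/2}p\hat w,\mathcal Lz\rangle\ge c\,\mathcal N(z_\perp)^2-C\sqrt\gamma\,|p|\,\mathcal N(z_\perp)+c\sqrt n\,p^2.
$$

This is positive definite because $\gamma=o(\sqrt n)$ by (4).

**Case 4: the label is zero.** Here $\delta(u)_h=f^a_h\,y(u)_h$ in each block. Odd $f$ are rotations, so take $f$ even. The perturbed configuration remains in the family of C.1. Put $\omega_a=w_aN_a/W$.

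The derivative of $\log\sigma$ is $\vartheta=\sum_a\pi_ar_a\bar f^a$. Those of $\log\mu_a(h)$, $\log w_a$ and $\log\varepsilon$ are respectively $2(f_h^a-\vartheta)$, $-r_a(\bar f^a-\vartheta)$ and $-2(1-\varepsilon)\vartheta$. We differentiate

$$
w_aE_a(h)-\varepsilon Z_a=w_aN_a\mu_a(h)-\varepsilon W+w_a\big(E_a(h)-N_a\mu_a(h)\big)-\varepsilon w_a\big(E_a(0)-N_a\big).
$$

Since $\partial E_a(\chi)/\partial\mu_a(l)=E_a(\chi-l)$, the estimates in Case 2 show that the last two terms have derivatives of norm $O(1)$. Therefore

$$
\lambda^{-1}(Lf)^a_h=2f^a_h-r_a(\bar f^a-\vartheta)+\sum_b\omega_br_b(\bar f^b-\vartheta),
$$

up to an operator of norm $o(1)$ for $\|f\|_\omega^2=\sum\omega_a|f^a|^2$.

Let $g_a=\bar f^a-\sum_b\omega_b\bar f^b$, so that $\sum\omega_ag_a^2\le\|f\|_\omega^2$. The quadratic form of the right side is

$$
2\|f\|_\omega^2-\sum_a\omega_ar_ag_a^2+\Big(\sum_a\pi_ar_ag_a\Big)\Big(\sum_a\omega_a(r_a-1)g_a\Big).
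$$

We have $|r_a-1|\le1/4+o(1)$ and $\pi_ar_a\le2\omega_a$. The form is thus at least $(2-\frac54-\frac12-o(1))\|f\|_\omega^2$. Hence $\mathcal L$ is positive in the inner product with block weights $\omega_a/w_a$.

These cases exhaust the sectors, and the particles span $\mathbb R^d$. This proves Theorem 3(i). ∎

**Proof of Corollary 4.** Take $\eta=1/4$ or $\eta=1/6$, for which $v_\eta=1.032\ldots$ and $1.014\ldots$ respectively. Since $\gamma_+/\gamma_-$ stays away from 1, there are shares $\theta_\pm=1/2+o(1)$, summing to 1, with $\theta_+/\gamma_++\theta_-/\gamma_-=1/\gamma$. Fix $\gamma$ large, and let the numbers of blocks tend to infinity with these limiting shares. Then $n/d\to\gamma$, and the estimates above apply because they are uniform in the number of blocks. ∎

### C.3. Computing the Variance When $n\gg d^2$

Fix a stable fixed point. Write $\mathbb E$ for the average over $i$ or over pairs $(i,j)$. Put $\kappa=\sigma^{-2}=1/(dv)$, $D_{ij}=|y_i-y_j|^2/2$ and $K_{ij}=e^{-D_{ij}}$. Then $\mathbb ED=\mathbb E|y-\bar y|^2=1$, and so $\mathbb EK\ge1/e$.

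Summing the fixed-point equations gives $\mathbb E[K_{ij}y_i]=0$. Hence $|\bar y|^2\le\mathbb E[K_{ij}|y_i-\bar y|^2]/\mathbb EK\le e$, and $1\le\mathbb Er\le1+e$. Pairing the equations with $y_i$ gives $\mathbb E[Kt]=\kappa\mathbb E[KD]$.

**The trace.** Differentiating (1) and symmetrizing in $i,j$, we find that the Jacobian has trace

$$
n\,\mathbb E\big[K(\kappa d-(1+2\kappa)D)\big]-(1+\kappa)d+2\,\mathbb E\big[KD\big(\kappa(D-1)-\langle y_j,y_i-\bar y\rangle\big)\big].
$$

The last term comes from the bandwidth and is $O(1+\kappa)$. By stability the trace is nonpositive, so

$$
\mathbb E\big[K(\kappa d-(1+2\kappa)D)\big]\le(1+\kappa)(d+C)/n. \tag{11}
$$

Since $K$ is decreasing in $D$, we have $\mathbb E[KD]\le\mathbb EK$. Thus (11) gives $\kappa d\le1+o(1)$, that is, $v\ge1-o(1)$.

**Concentration of norms.** Let $w(y)=e^{-|y|^2/2}$. In the RKHS of $e^{-|y-y'|^2/2}$, the functions $wy^\alpha$ are orthogonal with squared norms $\alpha!$. Consider the vector field

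$$
\Phi(y)=\mathbb E_j\big[e^{-|y-y_j|^2/2}(\kappa y-(1+\kappa)y_j)\big].
$$

The reproducing property gives $\langle\Phi,g\rangle=\mathbb E[\kappa\operatorname{div}g(y_i)-\langle y_i,g(y_i)\rangle]$. Together with (11), it also gives

$$
\|\Phi\|^2=\mathbb E\big[K(t-2\kappa D+\kappa^2(d-2D))\big]=\kappa\,\mathbb E\big[K(\kappa d-(1+2\kappa)D)\big]\le\frac C{vn}. \tag{12}
$$

Put $r_0=\kappa d/(1+\kappa)=O(1)$, and test against $g=w\,(|y|^2-r_0)y$. Since $\|w|y|^2y\|^2=2d(d+2)$ and $\|wy\|^2=d$, we have $\|g\|=O(d)$. Therefore

$$
(1+\kappa)\,\mathbb E[w(r-r_0)^2]=2\kappa\,\mathbb E[wr]-\langle\Phi,g\rangle=O\Big(\frac1d+\frac d{\sqrt n}\Big)\to0.
$$

As $\mathbb Er$ is bounded, $r_i=r_0+o(1)$ for all but $o(n)$ particles. Testing against $w$ times a constant unit vector gives $|\mathbb E[wy]|\le\|\Phi\|\to0$. By Cauchy–Schwarz, $\bar y\to0$, and the same holds for the mean of the nonexceptional particles.

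Suppose that $v=O(1)$. Since $|x_i|^2/d=vr_i$ and $vr_0\to1$, the nonexceptional particles satisfy $|x_i|^2/d=1+o(1)$, and their variance tends to 1. If $\max_i|x_i|^2=O(d)$, then $v=O(1)$ and the exceptional particles contribute $o(1)$, so $v\to1$.

**Boundedness of $v$ for $n\le d^A$.** Let $M(y)=\mathbb E_j[w_je^{\langle y,y_j\rangle}]$, with homogeneous parts $M_l$. Then $\Phi=w(\kappa yM-(1+\kappa)\nabla M)$, and

$$
\|w\nabla M_l\|^2=l\|wM_l\|^2,\qquad\|wyM_l\|^2=(d+l)\|wM_l\|^2.
$$

For $b\ge1$ define

$$
T_b^2=\sum_{l\ge b}l\|wM_l\|^2=\mathbb E[w_iw_j\,t_{ij}\,\rho_{b-1}(t_{ij})].
$$

Comparing degrees gives $T_{b+2}\le\|\Phi\|+\kappa\sqrt{d+1}\,T_b$. Also $T_2^2\le T_1^2=\mathbb E[Kt]\le\kappa$. For a fixed even $b>2A$, it follows that

$$
T_b\le2\|\Phi\|+O(d^{-b/4})=2\|\Phi\|+o(n^{-1/2}).
$$

On the other hand, $t\rho_{b-1}(t)\ge0$ for all real $t$, by Taylor's theorem. Keeping only the terms $i=j$ gives

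$$
T_b^2\ge n^{-1}\,\mathbb E[re^{-r}\rho_{b-1}(r)]\ge c_b/n,
$$

because $e^{-r}\rho_{b-1}(r)$ is increasing and $\mathbb E[r\mathbf 1_{r\ge1/2}]\ge1/2$. Hence $\|\Phi\|^2\ge c/n$, and (12) gives $v=O(1)$. This proves Theorem 3(ii). ∎
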